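# The Price of Memory in Missing Contexts: Linear Contextual Bandits with Pretrained Imputation under Temporal Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pretrained model can impute the part of a bandit's context that is missing online. The existing analysis of this approach requires the imputation residual to be unpredictable from the past, which excludes slowly varying hidden quantities. We remove this assumption and determine the price. When the residual has memory $\tau$, our algorithm has regret $\tilde O(d\sqrt T+d\tau)$, plus a term for the error of the pretrained model. Regret is measured in collected reward, against the oracle that knows the model and acts on the observed contexts. The feature map, the observed process and the number of actions are unrestricted. Memory up to $\sqrt T$ is therefore free, although every method that waits for the dependence to fade loses $\Omega(\sqrt{\tau T})$. We prove a lower bound that matches up to logarithms whenever $d\ge\operatorname{polylog}(\tau)$, even for a learner that knows the entire law of the contexts. With unrestricted memory, regret stays linear for $\exp(\Omega(d^{1/8}))$ rounds after any amount of pretraining. The hard instance is built from finite-field Kakeya sets.

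## 1 INTRODUCTION

In a contextual bandit, a learner repeatedly sees a context, takes an action and collects a reward. In mobile health and online education it sees only part of the context. Yan, Zhang and Guo (2025) fill in the rest with a model pretrained on fully observed historical data, and run a linear bandit algorithm on the imputed features. With an accurate model this gives regret $\tilde O(d\sqrt T)$, where $d$ is the feature dimension and $T$ is the horizon.

Their guarantee assumes that, given the observed contexts, past hidden contexts do not help to predict the current features. The motivating examples rarely behave this way, since unexplained stress or skill persists from one round to the next. Their Appendix C leaves this case open. It argues that autoregressive hidden contexts need model-specific treatment, and that the achievable rate is unclear for nonlinear feature maps. Two questions follow. How much does memory in the missing context cost? Can a pretrained model that knows the hidden dynamics remove that cost?

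**Our contributions.** We answer both questions. With an exact imputer and memory $\tau$, the minimax regret is
$$\tilde\Theta\big(\min\{T,\ d\sqrt T+d\tau\}\big)\qquad\text{whenever } d\ge C\log^8(2\tau).$$

The upper bound (Theorem 4.1) holds in every dimension and allows imputation error. It is additive in $\tau$, even though memory divides the effective sample size by $\tau$. The reason is that a residual can spoil the estimate of the reward parameter only by favoring some actions for many rounds, and the learner can collect that advantage while it lasts. Our algorithm is designed so that this gain cancels the estimation loss.

The lower bound (Theorems 5.1 and 5.2) shows that no pretraining removes the term $d\tau$. For Gaussian autoregressive hidden contexts with coefficient $\alpha$ and nonlinear features, the two bounds give the rate $d\sqrt T+d/(1-\alpha)$.

### 1.1 Related works

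**Bandits with hidden or dependent contexts.** Kirschner and Krause (2019) and Yan et al. (2025) treat hidden contexts whose residuals are martingale differences. Nelson et al. (2022) and Li and Stoltz (2026) study hidden Markov contexts with the oracle used here. The latter obtain regret $\tilde O(T^{7/8})$ while also learning the chain. Trella et al. (2024) study a linear Gaussian latent autoregression against a dynamic oracle.

Abélès et al. (2025) delay the feedback and obtain pseudo-regret $\tilde O(\tau d\sqrt T)$ under mixing noise. If the dependent term is common to all actions, centering the features removes it (Greenewald et al., 2017; Krishnamurthy et al., 2018). A hidden context, however, affects different actions differently. Buyukkalayci et al. (2026) obtain an additive mixing term for Markov contexts that are fully observed.

**Connections to broader areas.** That dependence can be exploited is familiar from restless bandits (Ortner et al., 2012). Our exploration rule follows the regularized designs of Foster and Rakhlin (2020) and Foster et al. (2020). We replace their barriers by a matrix square-root regularizer (Audibert and Bubeck, 2009; Allen-Zhu et al., 2015). We also use blocking (Yu, 1994) and the potential argument of the online Newton step (Hazan et al., 2007).

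Exponential lower bounds are known for misspecified linear bandits (Du et al., 2020; Lattimore et al., 2020). There the error is unknown and is chosen together with the parameter. Ours has mean zero and comes from one known context law. We use the characteristic-two Kakeya construction presented by Saraf and Sudan (2008), together with polynomial fingerprints (Kushilevitz and Nisan, 1997).

**Notation.** We write $\|x\|$ for the Euclidean or operator norm, $\|x\|_V^2=x^\top Vx$, and $M^+$ for the pseudoinverse. For a distribution $q$ on actions, $\mathbb E_q f=\langle q,f\rangle=\sum_aq(a)f(a)$. The letters $c,C$ denote positive universal constants, and $\lesssim$ hides such a constant.

## 2 PROBLEM SETUP

The action set $\mathcal A$ is finite and of arbitrary size. The interaction has two components.

(a) **Context generation.** A sequence $(S_t,Y_t)_{t\le T}$ is drawn from a law $\mathbb P$ on standard Borel spaces, unaffected by the learner. In round $t$ the learner sees $S_t$. It never sees the full context $Y_t$.

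(b) **Action and reward.** The learner chooses $A_t$ and receives $R_t\in[-1,1]$. Given all contexts, the earlier actions and rewards, and $A_t=a$, the law of $R_t$ does not depend on future contexts and has mean
$$r_t(a)=\theta^{\star\top}\Phi(Y_t,a).$$

The map $\Phi$ is known and $\theta^\star\in\mathbb R^d$ is unknown. The following assumption holds throughout.

**Assumption 2.1.** We have $\|\theta^\star\|\le1$. For some $B\ge1$ and all $y,a$, we have $\|\Phi(y,a)\|\le B$ and $|\theta^{\star\top}\Phi(y,a)|\le1$.

A pretrained model $\hat p(\cdot\mid S_{1:t})$ for $Y_t$ supplies imputed features and imputed mean rewards,
$$\hat\phi_{t,a}=\mathbb E_{\hat p}[\Phi(Y_t,a)\mid S_{1:t}],\qquad \mu_t(a)=\theta^{\star\top}\hat\phi_{t,a}\in[-1,1].$$
If $\hat p$ is trained on independent auxiliary data, we count those data as part of $S_1$. The regret is
$$\mathcal R_T=\sum_{t=1}^T\mathbb E\Big[\max_{a}\mathbb E[r_t(a)\mid S_{1:t}]-R_t\Big].\tag{2.1}$$

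**Definition 2.1.** The process has *memory $\tau$* if, for all $t$ and $a$,
$$\mathbb E[\Phi(Y_t,a)\mid S_{1:t},Y_{1:t-\tau}]=\mathbb E[\Phi(Y_t,a)\mid S_{1:t}].$$

Assumption 4.1 of Yan et al. (2025) implies memory $1$, and every process has memory $T$. The observed contexts need not mix or be stationary.

**Remark 2.1 (The oracle).** Yan et al. mention the oracle in (2.1), but state their theorem against an oracle that sees $Y_t$. That oracle cannot be matched. If the $Y_t$ are independent uniform signs, $S_t$ is constant, and $r_t(a)=aY_t$ for $a=\pm1$, then it earns $T$ while every learner earns $0$ in expectation, even with an exact imputer. Under memory $1$, the oracle in (2.1) is the best policy that knows $\theta^\star$ and $\mathbb P$. Under longer memory, it is the best such policy that acts on observed contexts.

**Remark 2.2 (Pseudo-regret).** The quantity (2.1) counts the rewards actually collected. The *pseudo-regret* replaces $R_t$ by the value of $a\mapsto\mathbb E[r_t(a)\mid S_{1:t}]$ at $A_t$. The two agree under memory $1$, and Proposition 5.2 shows that they separate in general.

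## 3 THE LAG-TILT ALGORITHM

Split the rounds into consecutive blocks $I_1,I_2,\dots$ of length $\ell$, the last possibly shorter. The algorithm works on two time scales.

On the slow scale, it estimates $\theta^\star$ for block $b$ from blocks $b-2,b-4,\dots$. The estimate defines an exploration distribution $q_t$. Because of the lag, $q_t$ is nearly uncorrelated with the current residual.

On the fast scale, it accumulates a vector $G_b$ that records which directions have been rewarding in the current block. It tilts $q_t$ toward those directions. The same vector $G_b$ later updates the slow estimate.

**Algorithm 1 (LAG-TILT).** The input is $\hat p$ and an integer $\ell\ge1$. Set $\gamma=\sqrt{128\ell}$, $V_1=V_2=I$ and $\hat\theta_1=\hat\theta_2=0$. Start block $b$ with $G_b=0$. In its $i$-th round $t$:

1. **Design.** Let $u_a=V_b^{-1/2}\hat\phi_{t,a}$, and let $C(q)$ be the covariance matrix of $u_a$ under $a\sim q$. Choose, measurably,
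$$q_t\in\arg\max_q\Big\{\sum_aq(a)\,\hat\theta_b^\top\hat\phi_{t,a}+2\gamma\operatorname{tr}C(q)^{1/2}\Big\}.\tag{3.1}$$
2. **Whiten.** Let $M_t=C(q_t)^{1/2}$ and $\bar u=\mathbb E_{q_t}u$. Let $\omega_t=\min\{1,2/(\gamma\operatorname{tr}M_t)\}$, with $\omega_t=1$ if $M_t=0$. Set
$$\psi_t(a)=\omega_tM_t^+(u_a-\bar u),\qquad H_t=\frac{\omega_t}{\gamma}V_b^{1/2}M_tV_b^{1/2}.$$
3. **Tilt.** Let $v_t=G_b/(4(\ell+i))$, and let $h_t(a)$ be $v_t^\top\psi_t(a)$ clipped to $[-\frac14,\frac14]$. Draw $A_t$ from
$$p_t(a)=q_t(a)\big(1+h_t(a)-\mathbb E_{q_t}h_t\big).$$
4. **Record.** Add $g_t=\dfrac{q_t(A_t)}{p_t(A_t)}\,\psi_t(A_t)R_t$ to $G_b$.

At the end of the block, set
$$V_{b+2}=V_b+\sum_{t\in I_b}H_t,\qquad \hat\theta_{b+2}=V_{b+2}^{-1}\big(V_b\hat\theta_b+\gamma^{-1}V_b^{1/2}G_b\big).\tag{3.2}$$

The vector $p_t$ is a distribution with $q_t/2\le p_t\le 3q_t/2$. Problem (3.1) is a concave maximization over the simplex. The algorithm uses only the imputed features and needs no model of the hidden dynamics. From now on $G_b$ denotes its value at the end of block $b$.

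## 4 REGRET ANALYSIS

Section 4.1 introduces one quantity that covers both imputation error and dependence. Section 4.2 bounds the regret in terms of it, and Section 4.3 gives examples.

### 4.1 Characterizing imputation error and memory

Define
$$e_{t,\ell}(a)=\mathbb E[r_t(a)\mid S_{1:t},Y_{1:t-\ell}]-\mu_t(a),\qquad \mathcal E_\ell=\sum_{t=1}^T\Big(\mathbb E\max_a e_{t,\ell}(a)^2\Big)^{1/2}.$$
As in Yan et al. (2025), let $D_t=\frac12\mathrm{KL}\big(\mathbb P(Y_t\mid S_{1:t})\,\|\,\hat p(\cdot\mid S_{1:t})\big)$. Let $\mathcal I_{t,\ell}$ be the conditional mutual information of $Y_t$ and $Y_{1:t-\ell}$ given $S_{1:t}$.

**Lemma 4.1.** The quantity $\mathcal E_\ell$ is nonincreasing in $\ell$, and
$$\mathcal E_\ell\le\sum_{t=1}^T\Big(2\sqrt{\mathbb ED_t}+\sqrt{2\mathcal I_{t,\ell}}\Big).$$
If the process has memory $\tau\le\ell$, the terms $\mathcal I_{t,\ell}$ can be dropped.

The proof is in Appendix A.

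### 4.2 Regret analysis under general context processes

Let $\Delta_t=\max_a\mu_t(a)-\langle q_t,\mu_t\rangle$ be the imputed gap of the untilted distribution. Appendix B shows that
$$\mathcal R_T\le\sum_t\mathbb E\Delta_t-\sum_t\mathbb E\langle p_t-q_t,r_t\rangle+2\mathcal E_\ell.\tag{4.1}$$
Put $\Lambda=\log(1+BT)$ and
$$\mathsf G=\frac1{16\ell}\sum_b\mathbb E\|G_b\|^2.$$
Under persistent residuals $\mathsf G$ can be of order $T$. We never bound it, because it appears in both of the next two lemmas and cancels.

**Lemma 4.2 (Gain from tilting).**
$$\sum_t\mathbb E\langle p_t-q_t,r_t\rangle\ge\mathsf G-\frac{dT}{4\ell}.$$

**Lemma 4.3 (Loss from estimation).**
$$\sum_t\mathbb E\Delta_t\le\mathsf G+2048\,d\ell\Lambda+\frac{\mathcal E_\ell^2}{32\ell}+4.$$

**Theorem 4.1.** For every context law, every pretrained model and every $\ell\ge1$, Algorithm 1 satisfies
$$\mathcal R_T\le2048\,d\ell\Lambda+\frac{dT}{4\ell}+\frac{\mathcal E_\ell^2}{32\ell}+2\mathcal E_\ell+4.\tag{4.2}$$
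In particular, suppose that $\mathcal E_\tau\le\bar{\mathcal E}$ and take $\ell=\big\lceil\max\{\tau,\sqrt{T/\Lambda},\bar{\mathcal E}/\sqrt{d\Lambda}\}\big\rceil$. Then
$$\mathcal R_T\lesssim d\sqrt{T\Lambda}+d\tau\Lambda+\sqrt{d\Lambda}\,\bar{\mathcal E}.\tag{4.3}$$
Under memory $\tau$ one may take $\bar{\mathcal E}=2\sum_t\sqrt{\mathbb ED_t}$.

The proofs are in Appendix B.

**Remark 4.1.** The single choice $\ell=\lceil\sqrt T\rceil$ gives regret $\tilde O(d\sqrt T)$ whenever $\tau\le\sqrt T$ and $\sum_t\sqrt{\mathbb ED_t}\le\sqrt{dT}$. In this range neither the memory nor the imputation error needs to be known.

### 4.3 Application of Theorem 4.1

Both examples allow an arbitrary feature map. The proofs are in Appendix C.

**Autoregressive model.** Let $Y_t=(S_t,W_t)$, where $W_t\in\mathbb R^{d_W}$ and
$$W_t=f_t(S_{1:t})+U_t,\qquad U_t=\alpha U_{t-1}+\sqrt{1-\alpha^2}\,\xi_t.\tag{4.4}$$
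Here $\alpha\in[0,1)$ and the functions $f_t$ are arbitrary. The vectors $U_0,\xi_1,\xi_2,\dots$ are independent standard Gaussians, independent of $S_{1:T}$.

**Proposition 4.1.** Assume (4.4) and $\sum_t\sqrt{\mathbb ED_t}\le\bar D$. With a suitable $\ell$,
$$\mathcal R_T\lesssim d\sqrt{T\Lambda}+\frac{d\Lambda\log(2d_WT)}{1-\alpha}+\sqrt{d\Lambda}\,\bar D.$$

**Long-range dependence.** Geometric decay is not needed.

**Proposition 4.2.** Suppose that the imputer is exact and that $\mathcal I_{t,\ell}\le\ell^{-2\beta}$ for all $t,\ell$ and some $\beta>0$. With a suitable $\ell$,
$$\mathcal R_T\lesssim d\Lambda\,T^{\max\{1/2,\,1/(1+\beta)\}}.$$

## 5 LOWER BOUNDS

In this section the learner knows $\mathcal A$, $\Phi$ and the joint law $\mathbb P$ of the whole context sequence. This is more than any amount of auxiliary context data can provide. Only $\theta^\star$ is unknown. All instances satisfy Assumption 2.1 and $\|\Phi\|_\infty\le1$, so we may take $B=\sqrt d$.

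**Theorem 5.1.** Let $d\ge C\log^8(2\tau)$. For every $T$ there are $\mathcal A$, $\Phi$ and a law $\mathbb P$ with memory $\tau$ such that every learner has
$$\mathcal R_T\ge c\min\Big\{T,\ d\sqrt T+\frac{d\tau}{\log^8(2\tau)}\Big\}$$
for some $\theta^\star$ and reward law.

Together with (4.3), this gives the minimax rate stated in the introduction. Without any limit on memory, polynomial dependence on $d$ is impossible.

**Theorem 5.2.** Let $d\ge C$. There are $\mathcal A$, $\Phi$ and a law $\mathbb P$ with $Y_t=Y_1$ for all $t$ such that, for every $T$, every learner has
$$\mathcal R_T\ge c\min\big\{T,\ \exp(cd^{1/8})\sqrt T\big\}$$
for some $\theta^\star$ and reward law.

**Proposition 5.1.** Let $\tau=1/(1-\alpha)$ and $d\ge C\log^8(2\tau)$. The bound of Theorem 5.1 holds for a law of the form (4.4) with $d_W\le d$, with $\log^{12}$ in place of $\log^8$ in the denominator.

Such instances need many actions. With $K$ actions and an exact imputer, one can run EXP4 (Auer et al., 2002) over the greedy policies of a $1/(BT)$-net of parameters. Its regret is $\tilde O(\sqrt{KdT})$ under any dependence.

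The main obstacle is that one context law must work for every $\theta^\star$. The context has to mask $\theta^\star$, since otherwise a few probes reveal it. A mask creates decoy actions that pay as well as the oracle's action, and the learner loses nothing by playing them. The context must therefore switch off the decoys. It must do so without knowing which action is the oracle's, and without revealing that action through the shape of the switched-off set.

In our construction, $\theta^\star$ encodes a secret point, and the context turns it into a uniformly random line through that point. The reward tests whether an action lies on the line. All points of the line other than the secret fall into a Kakeya-type set of tiny density, which is determined by the context alone. The features vanish on that set. The learner may learn the line, but it must then try the points one at a time. Appendices D and E give the details.

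The last result shows that some use of recent rewards, such as the tilt, is necessary.

**Proposition 5.2.** For $\tau\le T$ there is a law with memory $\tau$, two actions and $d=2$ on which every learner has pseudo-regret at least $\sqrt{\tau T}/40$ for some $\theta^\star$. The same bound holds for $\mathcal R_T$ if each $A_t$ depends only on rewards up to round $t-\tau$.

**Discussion and future directions.** Memory in the missing context costs an additive $\tilde\Theta(d\tau)$. In the worst case, a perfect model of the hidden dynamics improves on imputed features by at most logarithmic factors. Several questions remain open. We do not know the rate for $d<C\log^8(2\tau)$, or whether one can adapt to an unknown $\tau>\sqrt T$. We do not claim that the imputation term in (4.3), or Proposition 4.2 for $\beta<1$, is optimal. Our upper bound is in expectation and does not cover stronger oracles that filter past rewards.

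## A Proof of Lemma 4.1

The variable $e_{t,\ell+1}(a)$ is the conditional expectation of $e_{t,\ell}(a)$ given $(S_{1:t},Y_{1:t-\ell-1})$. Monotonicity follows from Jensen's inequality.

Next write
$$e_{t,\ell}(a)=\big(\mathbb E[r_t(a)\mid S_{1:t},Y_{1:t-\ell}]-\mathbb E[r_t(a)\mid S_{1:t}]\big)+\big(\mathbb E[r_t(a)\mid S_{1:t}]-\mu_t(a)\big).$$
By Pinsker's inequality, the expectations of a $[-1,1]$-valued function under two laws differ by at most $\sqrt{2\,\mathrm{KL}}$. The second bracket is therefore at most $2\sqrt{D_t}$ in absolute value, for every $a$. For the first bracket, the relevant divergence does not depend on $a$ and has mean $\mathcal I_{t,\ell}$. The triangle inequality in $L^2$ gives the bound. Under memory $\tau\le\ell$ the first bracket is zero. ∎

## B Proof of Theorem 4.1

Write $e_t=e_{t,\ell}$, and define
$$\mathcal F_t=\sigma(S_{1:T},Y_{1:T},A_{1:t-1},R_{1:t-1}),\qquad \mathcal G_t=\sigma(S_{1:t},Y_{1:t-\ell},A_{1:t-\ell},R_{1:t-\ell})\subseteq\mathcal F_t.$$
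For $t\in I_b$, block $b-2$ ends before round $t-\ell$. Hence $V_b,\hat\theta_b,q_t,\psi_t$ and $H_t$ are $\mathcal G_t$-measurable. Given all contexts, the law of the actions and rewards up to round $t-\ell$ depends only on the contexts up to that round. Therefore
$$\mathbb E[r_t(a)\mid\mathcal G_t]=\mu_t(a)+e_t(a).\tag{B.1}$$

The oracle's expected reward in round $t$ is at most $\mathbb E\max_a\mu_t(a)+\mathbb E\max_a|e_t(a)|$. By (B.1), the learner's is
$$\mathbb E\langle p_t,r_t\rangle=\mathbb E\langle p_t-q_t,r_t\rangle+\mathbb E\langle q_t,\mu_t+e_t\rangle.$$
Subtracting and summing gives (4.1). Inserting Lemmas 4.2 and 4.3 gives (4.2). The bound (4.3) follows from $\mathcal E_\ell\le\mathcal E_\tau$ and $\Lambda\ge\log2$. It remains to prove the two lemmas. ∎

### B.1 Technical Lemmas

**Lemma B.1.** For $t\in I_b$:

1. $\mathbb E_{q_t}\psi_t=0$ and $\mathbb E_{q_t}\psi_t\psi_t^\top\preceq I$. Consequently $\|\mathbb E_{q_t}[\psi_tf]\|^2\le\operatorname{Var}_{q_t}f$ for every $f:\mathcal A\to\mathbb R$.
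2. $\gamma^{-1}V_b^{1/2}\,\mathbb E_{q_t}[\psi_t\mu_t]=H_t\theta^\star$.
3. $\gamma^2\operatorname{tr}(V_b^{-1}H_t)=\min\{\gamma\operatorname{tr}M_t,2\}$.
4. $\Delta_t\le\gamma^2\operatorname{tr}(V_b^{-1}H_t)+\frac14\|\hat\theta_b-\theta^\star\|_{H_t}^2$.

*Proof.* The vector $\psi_t$ is centered, with covariance $\omega_t^2M_t^+M_t^2M_t^+\preceq I$. Cauchy–Schwarz gives the rest of part 1. Since $\mu_t(a)=u_a^\top V_b^{1/2}\theta^\star$, we have $\mathbb E_{q_t}[\psi_t\mu_t]=\omega_tM_tV_b^{1/2}\theta^\star$, which is part 2. Part 3 is the definition of $\omega_t$.

If $\omega_t<1$, part 4 follows from part 3 and $\Delta_t\le2$. Assume now that $\omega_t=1$. Let $\mathcal U=\operatorname{span}\{u_a-u_{a'}\}$, which contains the range of every $C(q)$.

We first show that $C(q_t)$ is positive definite on $\mathcal U$. The uniform distribution $q^0$ has this property, and
$$C\big((1-\epsilon)q_t+\epsilon q^0\big)\succeq(1-\epsilon)C(q_t)+\epsilon C(q^0).$$
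If $C(q_t)$ had a zero eigenvalue on $\mathcal U$, this mixture would raise the objective (3.1) by $\Omega(\sqrt\epsilon)-O(\epsilon)$, contradicting optimality.

The map $C\mapsto\operatorname{tr}C^{1/2}$ on operators on $\mathcal U$ is thus differentiable at $C(q_t)$, with gradient $\frac12M_t^+$. Fix $a$ and let $w=u_a-\bar u\in\mathcal U$. Moving $q_t$ toward the point mass at $a$ changes $C$ at rate $ww^\top-M_t^2$. Optimality gives
$$\hat\theta_b^\top V_b^{1/2}w+\gamma\,w^\top M_t^+w\le\gamma\operatorname{tr}M_t.$$
Let $x=V_b^{1/2}(\theta^\star-\hat\theta_b)$. Since $w$ lies in the range of $M_t$,
$$x^\top w\le\gamma\,w^\top M_t^+w+\frac{x^\top M_tx}{4\gamma}.$$
Adding the two inequalities yields
$$\mu_t(a)-\langle q_t,\mu_t\rangle\le\gamma\operatorname{tr}M_t+\frac{x^\top M_tx}{4\gamma},$$
which is part 4. ∎

Write $\bar H_b=\sum_{t\in I_b}H_t$. By part 3,
$$\bar H_b\preceq\frac{2\ell}{\gamma^2}V_b=\frac1{64}V_b.\tag{B.2}$$

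**Lemma B.2.** All matrices $V_b$ satisfy $\|V_b\|\le(1+BT)^2$, and $\sum_b\operatorname{tr}(V_b^{-1}\bar H_b)\le8d\Lambda$.

*Proof.* We have $M_t^2\preceq B^2V_b^{-1}$. The square root is operator monotone, so $M_t\preceq BV_b^{-1/2}$ and $H_t\preceq BV_b^{1/2}$. Hence $\|V_{b+2}\|^{1/2}\le\|V_b\|^{1/2}+B|I_b|$, which proves the first claim.

By (B.2) and the inequality $x\le2\log(1+x)$ on $[0,1]$,
$$\operatorname{tr}(V_b^{-1}\bar H_b)\le2\log\frac{\det V_{b+2}}{\det V_b}.$$
The sum over each parity class of blocks telescopes to at most $4d\Lambda$. ∎

Importance weighting, $q_t\le2p_t$ and Lemma B.1(1) also give
$$\mathbb E[g_t\mid\mathcal F_t]=\mathbb E_{q_t}[\psi_tr_t],\qquad\mathbb E\|g_t\|^2\le2d.\tag{B.3}$$
With Lemma B.2, this shows that $G_b$, $v_t$ and $\hat\theta_b$ are square integrable.

### B.2 Proof of Lemma 4.2

Clipping a number $x$ to $[-\frac14,\frac14]$ changes it by $(|x|-\frac14)_+\le x^2$. Also $|r_t-\mathbb E_{q_t}r_t|\le2$. By Lemma B.1(1),
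$$\langle p_t-q_t,r_t\rangle=\mathbb E_{q_t}\big[h_t\,(r_t-\mathbb E_{q_t}r_t)\big]\ge v_t^\top\mathbb E_{q_t}[\psi_tr_t]-2\|v_t\|^2.$$
Since $v_t$ is $\mathcal F_t$-measurable, (B.3) gives
$$\mathbb E\langle p_t-q_t,r_t\rangle\ge\mathbb E\big[v_t^\top g_t-2\|v_t\|^2\big].$$

Fix a block. Let $G^{(i)}$ be the sum of its first $i$ vectors $g_t$, and let $\Psi_i=\|G^{(i)}\|^2/(8(\ell+i))$. In its $i$-th round $t$,
$$\Psi_i-\Psi_{i-1}=\frac{2G^{(i-1)\top}g_t+\|g_t\|^2}{8(\ell+i)}-\frac{\|G^{(i-1)}\|^2}{8(\ell+i)(\ell+i-1)}\le v_t^\top g_t-2\|v_t\|^2+\frac{\|g_t\|^2}{8\ell}.$$
The potential starts at $0$ and ends at $\|G_b\|^2/(16\ell)$ or more. Sum over rounds and blocks, and use $\mathbb E\|g_t\|^2\le2d$. ∎

### B.3 Proof of Lemma 4.3

Define
$$\delta_b=\hat\theta_b-\theta^\star,\qquad\Gamma_b=\|\delta_b\|_{V_b}^2,\qquad N_b=\gamma^{-1}V_b^{1/2}\sum_{t\in I_b}\big(g_t-\mathbb E_{q_t}[\psi_t\mu_t]\big).$$
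By (3.2) and Lemma B.1(2), $\delta_{b+2}=\delta_b+V_{b+2}^{-1}(N_b-\bar H_b\delta_b)$. Expanding the square gives
$$\Gamma_{b+2}=\Gamma_b-\|\delta_b\|_{\bar H_b}^2+2\delta_b^\top N_b+\|N_b-\bar H_b\delta_b\|^2_{V_{b+2}^{-1}}.$$
By (B.2), the last term is at most $2\|N_b\|^2_{V_b^{-1}}+\frac1{32}\|\delta_b\|^2_{\bar H_b}$. Thus
$$\Gamma_{b+2}+\tfrac12\|\delta_b\|_{\bar H_b}^2\le\Gamma_b+2\delta_b^\top N_b+2\|N_b\|^2_{V_b^{-1}}.\tag{B.4}$$

*The cross term.* Condition the $t$-th summand of $N_b$ on $\mathcal G_t$. By (B.1), (B.3), Lemma B.1(1) and Cauchy–Schwarz,
$$\mathbb E\,\delta_b^\top N_b=\frac1\gamma\sum_{t\in I_b}\mathbb E\Big[(V_b^{1/2}\delta_b)^\top\mathbb E_{q_t}[\psi_te_t]\Big]\le\frac{\sqrt{\mathbb E\Gamma_b}}\gamma\sum_{t\in I_b}\Big(\mathbb E\max_ae_t(a)^2\Big)^{1/2}.$$

*The quadratic term.* The gaps $\max_{a'}\mu_t(a')-\mu_t(a)$ lie in $[0,2]$ and have mean $\Delta_t$ under $q_t$. Hence $\operatorname{Var}_{q_t}\mu_t\le2\Delta_t$. By Lemma B.1(1),
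$$\|N_b\|^2_{V_b^{-1}}\le\frac2{\gamma^2}\|G_b\|^2+\frac{4\ell}{\gamma^2}\sum_{t\in I_b}\Delta_t.$$
Put $\mathsf D=\sum_t\mathbb E\Delta_t$ and $\mathsf N=\sum_b\mathbb E\|N_b\|^2_{V_b^{-1}}$. Since $\gamma^2=128\ell$,
$$\mathsf N\le\frac{\mathsf G}4+\frac{\mathsf D}{32}.\tag{B.5}$$

*Summation.* Let $\Gamma^*=\max_b\mathbb E\Gamma_b$, which is finite, and let
$$J=2+2\gamma^{-1}\mathcal E_\ell\sqrt{\Gamma^*}+2\mathsf N.$$
Telescope (B.4) along the two parity classes, using $\Gamma_1,\Gamma_2\le1$. This gives both $\Gamma^*\le J$ and $\sum_b\mathbb E\|\delta_b\|^2_{\bar H_b}\le2J$. The first inequality implies
$$2\gamma^{-1}\mathcal E_\ell\sqrt{\Gamma^*}\le \frac J2+\frac{2\mathcal E_\ell^2}{\gamma^2},\qquad\text{so}\qquad \frac J2\le2+\frac{\mathcal E_\ell^2}{64\ell}+2\mathsf N.$$
Now Lemma B.1(4), Lemma B.2 and (B.5) yield
$$\mathsf D\le8\gamma^2d\Lambda+\frac J2\le1024\,d\ell\Lambda+2+\frac{\mathcal E_\ell^2}{64\ell}+\frac{\mathsf G}2+\frac{\mathsf D}{16}.$$
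Bound $\mathsf D/16$ by $\mathsf D/2$ and rearrange. ∎

## C Proof of Results in Section 4.3

**Proposition 4.1.** For $t\le\tau$ we have $\mathcal I_{t,\tau}=0$. For $t>\tau$, the Markov property shows that $\mathcal I_{t,\tau}$ is the mutual information of $U_t$ and $U_{t-\tau}$. This equals $-\frac{d_W}2\log(1-\alpha^{2\tau})$.

Take $\tau=\lceil\log(2d_WT)/(1-\alpha)\rceil$. Then $\alpha^{2\tau}\le(2d_WT)^{-2}$, so $\mathcal I_{t,\tau}\le1/(4T^2)$. Lemma 4.1 gives $\mathcal E_\tau\le2\bar D+1$. Apply (4.3). ∎

**Proposition 4.2.** Take $\ell=\lceil T^{\max\{1/2,1/(1+\beta)\}}\rceil$. Lemma 4.1 gives $\mathcal E_\ell\le\sqrt2\,T\ell^{-\beta}\le\sqrt2\,\ell$. Apply (4.2). ∎

## D Setup of the Lower Bound

Fix an integer $k\ge7$, and put
$$L=2^k,\qquad n=2k,\qquad\kappa=\frac{2k+2}L\le\frac18.$$
Let $\mathcal P_j$ be the set of polynomials in $\mathbb F_2[x]$ of degree less than $j$. Let $\mathbb F$ be the quotient of $\mathbb F_2[x]$ by an irreducible polynomial of degree $k$, a field with $L$ elements. A bar denotes coordinatewise reduction to $\mathbb F$. Reduction is a bijection on $\mathcal P_k$. In characteristic two, addition and subtraction coincide.

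### D.1 Kakeya sets in general position

For $\lambda\in\mathbb F\setminus\{0\}$, the map $u\mapsto u+\lambda u^2$ is additive with kernel $\{0,1/\lambda\}$. Its image $K_\lambda$ is therefore a subgroup of index $2$.

Given matrices $J_\sigma\in GL_n(\mathbb F)$ for $\sigma\in\mathcal P_k$, define
$$\mathcal K_{\sigma,s}=J_\sigma\big(K_{\bar s+\bar\sigma}^{\,n}\big)\qquad(s\in\mathcal P_k,\ s\ne\sigma).$$
This is a subgroup of $\mathbb F^n$ of density $2^{-n}=L^{-2}$.

For $X\in\mathcal P_{3k}^n$, let $\rho_\sigma(X)\in\mathcal P_k^n$ be the vector that reduces to $J_\sigma(J_\sigma^{-1}\bar X)^2$, with the square taken coordinatewise. By construction,
$$\overline{X+(s+\sigma)\rho_\sigma(X)}\in\mathcal K_{\sigma,s}\qquad\text{for all }X\text{ and all }s\neq\sigma.\tag{D.1}$$

**Lemma D.1.** The matrices can be chosen so that, for each $s$, each nonzero $e\in\mathbb F^n$ lies in $\mathcal K_{\sigma,s}$ for at most $n+1$ values of $\sigma\ne s$.

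*Proof.* Choose them independently and uniformly. Then $J_\sigma^{-1}e$ is a uniform nonzero vector, so $e\in\mathcal K_{\sigma,s}$ with probability at most $L^{-2}$. This happens for $n+2$ values of $\sigma$ with probability at most $L^{n+2}L^{-2(n+2)}=L^{-(n+2)}$. There are fewer than $L^{n+1}$ pairs $(s,e)$, so a union bound finishes the proof. ∎

Fix such matrices. They are known to the learner.

### D.2 The basic instance

**Actions and secret.** The action set is $\mathcal A=\mathcal P_k\times\mathcal P_{3k}^n$. The parameter will encode a secret action $(\sigma,X)$.

**Context.** The hidden context is $Y=(y,y')$, uniform on $\mathcal P_{2k}^n\times\mathcal P_k^n$. It consists of $6k^2$ fair bits. For $\sigma'\in\mathcal P_k$, put $y_{\sigma'}=y+\sigma'y'$. An action $(s,w)$ is *blocked* if, for some $\sigma'\ne s$,
$$\overline{w+(s+\sigma')y_{\sigma'}}\in\mathcal K_{\sigma',s}.\tag{D.2}$$
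Being blocked depends on $Y$ and the action, and not on the secret.

**The line.** The secret and the context determine
$$z(s)=X+(s+\sigma)\nu\in\mathcal P_{3k}^n,\qquad\nu=\rho_\sigma(X)+y_\sigma\in\mathcal P_{2k}^n.$$

**Fingerprints.** Let $Q$ be the power of two in $[24k^2,48k^2)$. For $w\in\mathbb F_2[x]^n$, let $[w]=\sum_ix^{3k(i-1)}w_i$. This map is $\mathbb F_2[x]$-linear. On $\mathcal P_{3k}^n$ it is injective, with values of degree less than $6k^2$. For $e\in\mathcal P_{3k}^n$, let
$$F(e)=\frac1Q\,\#\{\zeta\in\mathbb F_Q:[e](\zeta)=0\}.$$
Then $F(0)=1$, and $F(e)\le\frac14$ for $e\ne0$.

**Reward.** Define
$$r(s,w)=\mathbf 1\{(s,w)\text{ is not blocked}\}\cdot F\big(w+z(s)\big)\in[0,1].\tag{D.3}$$

**Lemma D.2.** There are vectors $\theta_{\sigma,X}\in\mathbb R^{Q^4}$ of norm at most $1$, and $\phi(Y,a)\in\{0,1\}^{Q^4}$, such that $r(a)=\theta_{\sigma,X}^\top\phi(Y,a)$.

*Proof.* Index the coordinates by $(\zeta,b_1,b_2,b_3)\in\mathbb F_Q^4$. Let $\theta_{\sigma,X}$ equal $1/Q$ at the $Q$ coordinates
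$$\big(\zeta,\ \sigma(\zeta),\ [X](\zeta),\ [\rho_\sigma(X)](\zeta)\big),$$
and zero elsewhere. Let $\phi(Y,(s,w))$ equal $1$ at $(\zeta,b_1,b_2,b_3)$ exactly when $(s,w)$ is not blocked and
$$[w](\zeta)+b_2+\big(s(\zeta)+b_1\big)\big(b_3+[y](\zeta)+b_1[y'](\zeta)\big)=0.$$
Evaluation at $\zeta$ is a ring homomorphism. On the support of $\theta_{\sigma,X}$, the left side therefore equals $[w+z(s)](\zeta)$. ∎

**Lemma D.3.** For every secret, $\mathbb E_Y\,r(\sigma,X)\ge1-1/L\ge\frac78$.

*Proof.* Since $z(\sigma)=X$, the secret action earns $1$ unless it is blocked. For each $\sigma'\ne\sigma$, the vector in (D.2) is uniform on $\mathbb F^n$. The blocking probability is thus at most $L\cdot L^{-2}$. ∎

Now draw the secret uniformly, independently of $Y$. Define a reference reward that depends only on the line:
$$r_z^0(s,w)=\mathbf 1\big\{\overline{w+z(s)}\ne0\big\}\cdot F\big(w+z(s)\big)\le\tfrac14.$$

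**Lemma D.4.** For every line $z$ and every action $a$,
$$\Pr\big(r(a)\ne r_z^0(a)\mid z\big)\le\kappa.$$

*Proof.* For fixed $(\sigma,y')$, the map $(X,y)\mapsto(z(0),\nu)$ is a bijection of $\mathcal P_{3k}^n\times\mathcal P_{2k}^n$. Its inverse is
$$X=z(0)+\sigma\nu,\qquad y=\nu+\rho_\sigma(X)+\sigma y'.$$
Hence $z$, $\sigma$ and $y'$ are independent and uniform. Condition on $z$. Let $a=(s,w)$ and $e=w+z(s)$, which is now fixed.

If $\sigma\ne s$, then
$$w+(s+\sigma)y_\sigma=e+X+(s+\sigma)\rho_\sigma(X).$$
Since $\mathcal K_{\sigma,s}$ is a subgroup, (D.1) shows that (D.2) holds with $\sigma'=\sigma$ if and only if $\bar e\in\mathcal K_{\sigma,s}$.

*Case $\bar e=0$.* The action is blocked unless $\sigma=s$. So $r(a)=0=r_z^0(a)$ with probability at least $1-1/L$.

*Case $\bar e\ne0$.* The two rewards agree unless the action is blocked. By Lemma D.1, blocking through $\sigma'=\sigma$ has probability at most $(n+1)/L$. For $\sigma'\notin\{\sigma,s\}$,
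$$w+(s+\sigma')y_{\sigma'}=w+(s+\sigma')y_\sigma+(s+\sigma')(\sigma+\sigma')y'.$$
Here $y_\sigma=\nu+\rho_\sigma(z(\sigma))$ is a function of $(z,\sigma)$, and the coefficient of $y'$ is nonzero in $\mathbb F$. Given $(z,\sigma)$, the reduction of this vector is therefore uniform. It lies in $\mathcal K_{\sigma',s}$ with probability $L^{-2}$. Summing over $\sigma'$, the total blocking probability is at most $(n+2)/L=\kappa$. ∎

## E Proof of Results in Section 5

**Lemma E.1.** Draw the secret and $Y$ once, and let a learner observe the noiseless rewards (D.3) for at most $1/(8\kappa)$ rounds. Its expected reward in each round is at most $\frac38$.

*Proof.* Run the learner with the same random seed on the rewards $r_z^0$. The actions in this reference run are functions of $z$ and the seed. By Lemma D.4 and a union bound, $r$ and $r_z^0$ agree on all of them with probability at least $\frac78$. On that event the two runs coincide, by induction on the round, and every reward is at most $\frac14$. Off that event, rewards are at most $1$. ∎

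We also use the $\chi^2$ bound for $\{\pm1\}$-valued variables with means $\mu$ and $\mu'$:
$$\mathrm{KL}\le\frac{(\mu-\mu')^2}{1-\mu'^2}.\tag{E.1}$$
Unused feature coordinates are set to zero.

### E.1 Proof of Theorem 5.1

It suffices to prove the two terms separately and to use the worse instance.

**The memory term.** Take the least $k\ge7$ with $\tau\kappa\le\frac18$. Then $k\lesssim\log(2\tau)$ and $Q^4\lesssim\log^8(2\tau)$. Let $m$ be the largest power of two with $mQ^4\le d$. The hypothesis on $d$ ensures that $m$ exists, and $m\ge d/(2Q^4)$.

Divide the first $\min\{T,m\tau\}$ rounds into phases of length $\tau$, the last possibly shorter. Draw independent contexts $Y^{(1)},\dots,Y^{(m)}$ as in Appendix D. Let $S_t=t$, and let $Y_t=(t,Y^{(j)})$ in phase $j$. After the last phase, let $Y_t=t$ and let all features be zero. This process has memory $\tau$.

Let $\mathbf h_1,\dots,\mathbf h_m\in\{\pm1\}^m$ be the orthogonal rows of a Hadamard matrix. For independent uniform secrets $(\sigma_j,X_j)$, set
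$$\Phi(Y_t,a)=\mathbf h_j\otimes\phi(Y^{(j)},a)\ \text{ in phase }j,\qquad\theta^\star=\frac1m\sum_j\mathbf h_j\otimes\theta_{\sigma_j,X_j}.$$
Then $\|\Phi\|_\infty\le1$ and $\|\theta^\star\|\le1$. With $R_t=r_t(A_t)$, phase $j$ is a copy of the basic instance.

Earlier phases are independent of the secret and context of phase $j$, so they act only as a random seed. By Lemmas D.3 and E.1, each round of each phase has regret at least $\frac78-\frac38$ on average over the secrets. Some choice of secrets therefore has
$$\mathcal R_T\ge\tfrac12\min\{T,m\tau\}.$$

**The term $d\sqrt T$.** This rate is classical (Dani et al., 2008). We check it under our normalization. Let $d'=\min\{d,\lceil\sqrt T\rceil\}$, $\mathcal A=\{\pm1\}^{d'}$ and $\Phi(y,a)=a$. Draw $\theta^\star$ uniformly from $\{\pm\epsilon\}^{d'}$, where $\epsilon=1/(8\sqrt T)$, and use $\{\pm1\}$-valued rewards. All means lie in $[-\frac14,\frac14]$.

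By (E.1) and the chain rule, flipping one sign of $\theta^\star$ changes the law of the history by at most $8\epsilon^2T=\frac18$ in KL. It therefore changes it by at most $\frac14$ in total variation. Each coordinate of each action thus has the wrong sign with probability at least $\frac38$, at cost $2\epsilon$. The average regret is at least $\frac3{32}\min\{d\sqrt T,T\}$. ∎

### E.2 Proof of Theorem 5.2

Take the largest $k$ with $(48k^2)^4\le d$. For $d\ge C$ we have $k\ge7$ and $\kappa^{-1/2}\ge\exp(cd^{1/8})$. Use the basic instance in all rounds, with constant $S_t$, with $\{\pm1\}$-valued rewards, and with
$$\theta^\star=\epsilon\,\theta_{\sigma,X},\qquad\epsilon=\min\Big\{\frac12,\frac1{8\sqrt{\kappa T}}\Big\}.$$

Let $P$ be the joint law of a uniform secret, $Y$ and the history. Let $P_0$ be the corresponding law when the rewards have means $\epsilon r_z^0$. Under $P_0$, the history is independent of the secret and $Y$ given $z$. Lemma D.4 then gives $P_0(r(A_t)\ne r_z^0(A_t))\le\kappa$ for every $t$.

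By (E.1) and the chain rule,
$$\mathrm{KL}(P_0\|P)\le\tfrac43\epsilon^2\kappa T\le\tfrac1{48}.$$
The total variation distance is therefore below $\frac18$, and
$$\mathbb E_P\,r(A_t)\le\tfrac14+\kappa+\tfrac18\le\tfrac12.$$
By Lemma D.3, the average regret is at least $\frac38\epsilon T\gtrsim\min\{T,\sqrt{T/\kappa}\}$. ∎

### E.3 Proof of Proposition 5.1

The instance for $d\sqrt T$ ignores the context, so only the memory term needs proof. Choose $k$ and $m$ as in Section E.1, but use phases of length $\tau'=\lceil c_0\tau/k^4\rceil\le\tau$, where $c_0=10^{-5}$.

Let $S_t=t$, $f_t=0$ and $d_W=6k^2m\le d$. Split the coordinates of $W_t$ into $m$ groups of size $6k^2$. In phase $j$, the feature map uses the signs of group $j$ in place of $Y^{(j)}$. These signs are uniform in every round, so Lemma D.3 still applies. Different groups are independent.

We bound the probability that one of these signs changes during its phase. It is zero if $\tau'=1$. Otherwise $\tau\ge2$, so $\alpha\ge\frac12$. If the phase starts at time $t$, one coordinate evolves as
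$$U_{t+i}=\alpha^i(U_t+Z_i),$$
where $(Z_i)$ is a centered martingale independent of $U_t$. For $i<\tau'$,
$$\mathbb EZ_i^2=\alpha^{-2i}-1\le e^{4i/\tau}-1\le8c_0/k^4.$$
A sign change requires $|U_t|\le\max_i|Z_i|$. Since $\Pr(|U_t|\le x)\le x$, Doob's inequality bounds its probability by $2\sqrt{8c_0}/k^2$. A union bound over the $6k^2$ coordinates gives less than $\frac18$.

Couple the phase with one in which the signs are frozen at their initial values. By Lemma E.1, the learner earns at most $\frac38+\frac18$ per round. Hence $\mathcal R_T\ge\frac38\min\{T,m\tau'\}$ for some choice of secrets, and $m\tau'\gtrsim d\tau/\log^{12}(2\tau)$. ∎

### E.4 Proof of Proposition 5.2

Let $\mathcal A=\{\pm1\}$, $\Phi(y,a)=a\,(1,y)$ and $\theta^\star=(\pm\epsilon,\frac12)$, where $\epsilon=\sqrt{\tau/T}/20$. The context $S_t$ is constant and rewards are noiseless. The context $Y_t$ is constant on consecutive blocks of $\tau$ rounds and independent across blocks, with density $f(y)=\cos^2(\pi y/2)$ on $[-1,1]$.

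Each block reveals only $Y_t\pm2\epsilon$. The squared $L^2$ distance between the square roots of the two densities is at most
$$(4\epsilon)^2\int\big((\sqrt f)'\big)^2=4\pi^2\epsilon^2.$$
This quantity is subadditive over the at most $2T/\tau$ blocks. The total variation distance between the two histories is therefore at most $2\pi\epsilon\sqrt{2T/\tau}<\frac12$.

Under a uniform sign, each action is thus wrong with probability at least $\frac14$, at pseudo-regret $2\epsilon$. The total is at least $\epsilon T/2=\sqrt{\tau T}/40$. If $A_t$ depends only on rewards up to round $t-\tau$, it is independent of $Y_t$, and $\mathcal R_T$ equals the pseudo-regret. ∎
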